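\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\cn}[1]{\|#1\|_{\ast}}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\wid}{wd}

\title{Exact error exponents of Gaussian kernel quadrature\\ on crystals and on perturbed Coulomb equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tanaka proposed to generate nodes for Gaussian kernel quadrature by lowering a Coulomb energy of random points, and to attach the optimal weights afterwards. We ask how much the regular arrangement favoured by such an energy contributes to the accuracy. For the points of an arbitrary lattice in a convex body, we determine the leading term of the logarithm of the worst case error. Its coefficient is given by a Seshadri constant. As a consequence, $N$ lattice nodes are worth $\kappa N$ random nodes for some $\kappa\le 1$. We find $\kappa=4/(\sqrt3\pi)$ for the triangular lattice in a disc, $\kappa=\sqrt2/\pi$ for the body-centred cubic lattice in a ball, and $\kappa\approx 1/40$ for $E_8$ in a ball. A random perturbation of size $N^{-A}$ removes the loss, however large $A$ is. After the same perturbation, every stable equilibrium of Tanaka's energy has exactly the exponent of independent uniform nodes.
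\end{abstract}

%--------------------
\section{Introduction}

Our subject is the accuracy of quadrature formulas
\begin{align}
\int_\Omega f(x)\dx\approx\sum_{j=1}^N w_jf(x_j),\qquad \Omega=[-1/2,1/2]^d,\quad d\ge2,
\label{eq:rule}
\end{align}
in the reproducing kernel Hilbert space of the Gaussian kernel $K(x,y)=\exp(-a^2\|x-y\|^2)$, where $a>0$ is fixed. For a set of nodes $\X=\{x_1,\dots,x_N\}$, we write $e(\X)$ for the worst case error with the optimal weights.

Tanaka \cite{Tan} constructs such formulas in two steps. First, random points are moved by a point-wise gradient descent method so as to lower a Coulomb energy with an external field. This energy is derived from a bound for the error with equal weights. Second, the equal weights are replaced by the optimal ones. The resulting nodes are well separated. The arrangements associated with the lowest Coulomb energy are crystals: the triangular lattice for $d=2$ and the body-centred cubic lattice for $d=3$ are the classical candidates \cite{Lew}, and $E_8$ is optimal for $d=8$ \cite{CKMRV,PS}. Since the two steps serve different objectives, two questions arise.
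\begin{enumerate}
\item How accurate is a perfect crystal when it is given the optimal weights?
\item Is the end point of the descent more accurate than its random starting point?
\end{enumerate}

Earlier estimates of the error fall into three groups. The first consists of bounds $\exp(-c\,h^{-1}\log h^{-1})$ in terms of the fill distance $h$ \cite{RZ,Wen}. They give the order $\exp(-cN^{1/d}\log N)$ for all evenly spread nodes, but they do not identify $c$, and so they cannot compare two such sets. The second gives precise rates on an interval and extends them to product sets \cite{KST,KS,Yar}; see \cite{KOG} for Gaussian measures. The third concerns the flat limit $a\to0$ with fixed nodes, where the polynomials vanishing on the nodes are known to be decisive \cite{BU,KarSar,Sch}. To our knowledge, the constant $c$ has not been determined for a fixed kernel and lattice nodes without product structure.

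In this paper, we determine it. We define the \emph{efficiency} $\eff(\X)>0$ of a set of $N\ge2$ nodes by
\begin{align}
e(\X)=\exp\Bigl(-\frac1{2d}\bigl(\eff(\X)\,d!\,N\bigr)^{1/d}\log N\Bigr).
\label{eq:eff}
\end{align}
The normalization is such that the efficiency of independent uniform nodes tends to $1$ (Theorem~\ref{thm:random}). Our main result, Theorem~\ref{thm:crystal}, states that the efficiency of the points of a finer and finer copy of a lattice $\Lambda$ in a convex body $B$ tends to
\begin{align}
\kappa(B,\Lambda)=\frac{v(B,\Lambda)^d\,\det\Lambda}{d!\,\vol B}\le1.
\label{eq:kappa}
\end{align}
For a lattice polytope $B$, the number $v(B,\Lambda)$ is the Seshadri constant of the associated toric variety at a general point. We evaluate $\kappa$ for the three crystals above, and in each case it is less than $1$. This answers the first question. For the second, we prove that the efficiency of every stable equilibrium of Tanaka's energy tends to $1$ after a random perturbation of size $N^{-A}$, with $A\ge1$ arbitrary (Theorem~\ref{thm:equi}). In this sense the descent does not change the leading term.

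The constant $v$ and its description by polynomials vanishing at lattice points come from algebraic geometry \cite{Dem,Ito,Gun}; Gundlach's paper \cite{Gun} is the closest to our setting. Seshadri constants have also been applied to Gaussian Gabor frames \cite{LW}. Two things are needed to pass from $v$ to a quadrature error. The lattice must determine polynomials stably, and not only uniquely. We must also exclude the phenomenon of Gauss rules, which integrate polynomials of a higher degree than their nodes determine. These are the two halves of the proof of Theorem~\ref{thm:crystal}.

Section~\ref{sec:basic} fixes notation, and Section~\ref{sec:det} bounds the error by a Vandermonde determinant. Section~\ref{sec:crystal} treats crystals. Section~\ref{sec:random} treats random nodes and equilibria. Section~\ref{sec:concl} lists what remains open. All lemmas are proved in Appendix~\ref{sec:proofs}.

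%--------------------
\section{Basic facts on the Gaussian kernel and on polynomials}
\label{sec:basic}

Put $g(x)=\exp(-a^2\|x\|^2)$ and $Q=[-1,1]^d$. The Hilbert space $\mathcal H_K$ of $K$ has the orthonormal basis
\begin{align}
\bigl((2a^2)^{|\alpha|}/\alpha!\bigr)^{1/2}\,x^\alpha g(x)\qquad(\alpha\in\Z_{\ge0}^d),
\label{eq:onb}
\end{align}
whether it is considered on $\Omega$ or on $\R^d$ \cite{SHS}. We may therefore allow nodes anywhere in $Q$. The worst case error of \eqref{eq:rule} is the supremum of the error over the unit ball of $\mathcal H_K$. Minimizing it over the weights is an orthogonal projection, which gives
\begin{align}
e(\X)=\sup\Bigl\{\Bigl|\int_\Omega f\dx\Bigr| : \|f\|_{\mathcal H_K}\le1,\ f|_{\X}=0\Bigr\}.
\label{eq:dual}
\end{align}

Let $\Pi_n$ be the space of real polynomials in $d$ variables of total degree at most $n$, and let $D_n=\binom{n+d}{d}$ be its dimension. Let $\cn p$ be the Euclidean norm of the vector of coefficients of $p$. The letters $C$ and $c$ denote positive constants that may change from line to line and do not depend on the degree or on the number of nodes. For $n\ge1$ and $p\in\Pi_n$, we have the standard inequalities
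\begin{align}
&C^{-n}\cn p\le\|p\|_{L^2(\Omega)}\le\max_Q|p|\le C^n\cn p,
\label{eq:norms}\\
&\cn{\partial_jp}\le n\cn p,\qquad C^{-n}\cn p\le\cn{p\circ S}\le C^n\cn p,
\label{eq:affine}
\end{align}
where $S$ ranges over a compact set of invertible affine maps. We also use Gelfond's inequality \cite[Lemma 1.6.11]{BG}:
\begin{align}
\cn p\,\cn{q}\le C^n\cn{pq}\qquad(\deg p+\deg q\le n).
\label{eq:gelfond}
\end{align}
By \eqref{eq:onb}, we have $\|pg\|_{\mathcal H_K}\le C^n\sqrt{n!}\,\cn p$. Therefore \eqref{eq:dual} yields
\begin{align}
\Bigl|\int_\Omega pg\dx\Bigr|\le C^n\sqrt{n!}\,\cn p\,e(\X)\qquad(p\in\Pi_n,\ p|_{\X}=0).
\label{eq:fool}
\end{align}
All our lower bounds for $e(\X)$ come from this inequality.

%--------------------
\section{Bound for the worst case error by a Vandermonde determinant}
\label{sec:det}

The first lemma says that nodes which control the polynomials of degree $k$ have an error of about $1/\sqrt{k!}$. The bound survives contraction of the nodes towards the origin, which will be needed in Section~\ref{sec:equi}.

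\begin{lem}
\label{lem:taylor}
Let $\Y\subset Q$ be finite, let $k\ge1$ and $T\ge1$, and assume that $\cn p\le T\max_{\Y}|p|$ for all $p\in\Pi_k$. If $0<r\le1$ and $\X\supset r\Y$, then $e(\X)\le C^kT/\sqrt{k!}$. The constant $C$ does not depend on $r$.
\end{lem}

For a set $\Y\subset Q$ of $D_n$ points, we put $V(\Y)=\bigl|\det(y^\alpha)_{y\in\Y,\,|\alpha|\le n}\bigr|$. In general, a determinant says little about the least singular value. Here, however, one polynomial that is small on $\Y$ produces many others by multiplication.

\begin{lem}
\label{lem:mult}
If $V(\Y)>0$ and $0\le m<n$, then
\[
\cn p\le C^n\bigl(D_n^{D_n}/V(\Y)\bigr)^{1/D_m}\max_{\Y}|p|\qquad(p\in\Pi_{n-m}).
\]
\end{lem}

\begin{thm}
\label{thm:det}
Let $0<\eta<1/2$, $n\ge2$ and $0<r\le1$. Let $\Y\subset Q$ consist of $D_n$ points with $V(\Y)>0$, and let $\X\supset r\Y$. Then
\[
\log e(\X)\le-\frac{1-\eta}{2}\,n\log n+C_\eta\Bigl(n+\frac1{n^d}\log^+\frac1{V(\Y)}\Bigr).
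\]
\end{thm}

\begin{proof}
Take $m=\lfloor\eta n\rfloor$ in Lemma~\ref{lem:mult} and $k=n-m$ in Lemma~\ref{lem:taylor}. The assertion follows from $D_m\ge(\eta n)^d/d!$, $D_n\log D_n\le Cn^{d+1}$ and $\log k!\ge(1-\eta)n\log n-Cn$.
\end{proof}

%--------------------
\section{Error exponent of a crystal}
\label{sec:crystal}

Let $\Lambda=G\Z^d$ be a lattice, where $G$ is an invertible matrix. We write $\det\Lambda=|\det G|$ and denote the dual lattice by $\Lambda^\ast$. Let $B\subset\Omega$ be a compact convex set with the origin in its interior, and let $h_B(u)=\max_{x\in B}u\cdot x$. We consider the nodes
\[
\LL_t=B\cap t^{-1}\Lambda,\qquad N=\#\LL_t=(1+o(1))\frac{\vol B}{\det\Lambda}\,t^d\qquad(t\to\infty).
\]

\subsection{Seshadri constant of a convex body}

For a finite set $\X$, let $\nu(\X)$ be the least degree of a nonzero polynomial vanishing on $\X$. The growth of $\nu(\LL_t)$ is governed by the algebraic curves in the torus $\mathrm{Hom}(\Lambda,\mathbf C^\times)\cong(\mathbf C^\times)^d$. Each $b\in\Lambda$ defines a Laurent monomial $\chi^b$ on this torus.

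Let $\Gamma$ be an irreducible curve through the identity, and let $\mult\Gamma$ be its multiplicity there. At each point of the smooth projective model of $\Gamma$, the order of $\chi^b$ equals $-u\cdot b$ for some $u\in\Lambda^\ast$ independent of $b$. Let $u_1,\dots,u_s$ be the nonzero vectors obtained in this way, one for each point. Their sum is zero, because a rational function has as many zeros as poles. The next lemma is a known consequence of a theorem of Demailly \cite{Dem}; compare \cite{Ito,Gun}.

\begin{lem}
\label{lem:sesh}
The limit $v=v(B,\Lambda)=\lim_{t\to\infty}\nu(\LL_t)/t$ exists and is positive, and
\begin{align}
v(B,\Lambda)=\inf_\Gamma\frac{h_B(u_1)+\dots+h_B(u_s)}{\mult\Gamma}.
\label{eq:curves}
\end{align}
\end{lem}

Since $D_{\nu(\X)-1}\le\#\X$, we obtain the inequality $\kappa\le1$ in \eqref{eq:kappa}.

\subsection{Determination of the exponent}

We first explain the idea of the lower bound. Suppose that a polynomial $q$ vanishes on a slightly larger piece of the lattice than $\LL_t$. Then its short lattice translates vanish on $\LL_t$. If the error were too small, then by \eqref{eq:fool} certain convolutions of $q$ would almost vanish at these short lattice vectors, together with any fixed number of derivatives. The convolutions are polynomials of degree at most $\deg q$, so they would be small everywhere. This is impossible, because $q$ can be recovered from finitely many of them.

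The following two lemmas justify the last two steps. The second is an identity of the type used in deconvolution with several kernels \cite{BTY}.

\begin{lem}
\label{lem:hermite}
Fix $0<\rho\le1$ and an integer $k\ge1$. For $t\ge1$, put $Z_t=t^{-1}G(\Z^d\cap[0,\rho t]^d)$. Every polynomial $R$ of degree less than $k\rho t$ satisfies
\[
\cn R\le C^t\max_{\tau\in Z_t}\ \max_{|\gamma|\le dk}|\partial^\gamma R(\tau)|,
\]
where $C$ depends only on $d$, $k$ and $G$.
\end{lem}

For $m\ge0$, let $\MM_m$ be the space of the functions on $\R^d$ that vanish outside $\Omega$ and are equal on $\Omega$ to
\[
p(x)\,g(x)\prod_{l=1}^d\bigl(1/4-(x^{(l)})^2\bigr)^m
\]
for some polynomial $p$. Here $x^{(l)}$ is the $l$-th coordinate of $x$. For $m\ge1$, we have $\partial_l\MM_m\subset\MM_{m-1}$ in the sense of distributions.

\begin{lem}
\label{lem:delta}
Let $x_\ast=(1/2,\dots,1/2)$. For each $m\ge0$, the Dirac measure at $x_\ast$ is a finite sum $\sum_\gamma\partial^\gamma\phi_\gamma$ with $\phi_\gamma\in\MM_m$.
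\end{lem}

\begin{thm}
\label{thm:crystal}
For all $d$, $a$, $\Lambda$ and $B$ as above, we have
\[
\lim_{t\to\infty}\frac{\log e(\LL_t)}{t\log t}=-\frac{v(B,\Lambda)}2.
\]
Equivalently, $\eff(\LL_t)\to\kappa(B,\Lambda)$.
\end{thm}

\begin{proof}
\emph{Upper bound.} Put $n=\nu(\LL_t)-1=(v+o(1))t$. No nonzero element of $\Pi_n$ vanishes on $\LL_t$, so there is a subset $\Y\subset\LL_t$ of $D_n$ points with $V(\Y)>0$. Write its points as $t^{-1}Gj$ with $j\in\Z^d$. We pass to binomial polynomials, as is customary in transcendence theory. This change of basis is triangular, and hence
\[
\det(j^\alpha)_{j,\alpha}=\Bigl(\prod_{|\alpha|\le n}\alpha!\Bigr)\det\Bigl(\prod_{l=1}^d\binom{j^{(l)}}{\alpha_l}\Bigr)_{j,\alpha}.
\]
The last determinant is a nonzero integer. By \eqref{eq:affine}, the map $p\mapsto p\circ G$ on $\Pi_n$ has a determinant of modulus at least $C^{-nD_n}$. Using $i!/t^i\ge\mathrm e^{-t}$, we obtain
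\[
V(\Y)\ge C^{-nD_n}\prod_{|\alpha|\le n}\frac{\alpha!}{t^{|\alpha|}}\ge C^{-nD_n}\mathrm e^{-dtD_n}\ge\exp(-Cn^{d+1}).
\]
Theorem~\ref{thm:det} now shows that the upper limit is at most $-(1-\eta)v/2$ for every small $\eta>0$.

\emph{Lower bound.} Fix $\eta>0$. Choose $0<\rho\le1$ with $G[0,\rho]^d\subset\eta B$, and then an integer $k$ with $k\rho>(1+\eta)v$. Let $\phi_\gamma\in\MM_{dk}$ be the functions of Lemma~\ref{lem:delta}. None of these choices depends on $t$.

By Lemma~\ref{lem:sesh}, there is a polynomial $q$ with $\cn q=1$, of degree $n=((1+\eta)v+o(1))t$, that vanishes on $(1+\eta)B\cap t^{-1}\Lambda$. For large $t$, we have $n<k\rho t$. Since $Z_t\subset\eta B\cap t^{-1}\Lambda$ and $B+\eta B=(1+\eta)B$, the polynomial $q(\cdot+\tau)$ vanishes on $\LL_t$ for every $\tau\in Z_t$.

Let $\phi$ be one of the $\phi_\gamma$, and define $R_\phi\in\Pi_n$ by
\[
R_\phi(\tau)=\int_{\R^d}q(x+\tau)\,\phi(x)\dx.
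\]
For $|\beta|\le dk$, the derivative $\partial^\beta\phi$ belongs to $\MM_0$. Integration by parts therefore gives
\[
\partial^\beta R_\phi(\tau)=\int_\Omega q(x+\tau)\,p_{\phi,\beta}(x)\,g(x)\dx
\]
with a polynomial $p_{\phi,\beta}$ independent of $t$. If $\tau\in Z_t$, then \eqref{eq:fool} and \eqref{eq:affine} bound the modulus of this integral by $C^t\sqrt{n!}\,e(\LL_t)$. Lemma~\ref{lem:hermite} yields
\begin{align}
\cn{R_\phi}\le C^t\sqrt{n!}\,e(\LL_t).
\label{eq:Rsmall}
\end{align}
On the other hand, Lemma~\ref{lem:delta} gives the identity
\[
q(x_\ast+\tau)=\sum_\gamma(-1)^{|\gamma|}\,\partial^\gamma R_{\phi_\gamma}(\tau)\qquad(\tau\in\R^d).
\]
Taking coefficient norms and using \eqref{eq:affine} and \eqref{eq:Rsmall}, we find $1=\cn q\le C^t\sqrt{n!}\,e(\LL_t)$. So the lower limit is at least $-(1+\eta)v/2$.

We let $\eta\to0$ in both bounds. The statement on the efficiency follows from $vt\sim(\kappa\,d!\,N)^{1/d}$ and $\log t\sim d^{-1}\log N$.
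\end{proof}

\subsection{Values for the Coulomb crystals}

Suppose that the vectors $u_i$ of a curve $\Gamma$ span a line $\R u$, with $u\in\Lambda^\ast$ primitive. Then $\chi^b$ has no zeros or poles for $b\perp u$, so it equals $1$ on $\Gamma$. Thus $\Gamma$ is the one-dimensional subtorus defined by these equations. It is smooth, and its vectors are $u$ and $-u$. The infimum in \eqref{eq:curves} over such curves is the lattice width:
\begin{align}
v(B,\Lambda)\le\wid(B,\Lambda):=\min_{u\in\Lambda^\ast\setminus\{0\}}\bigl(h_B(u)+h_B(-u)\bigr).
\label{eq:width}
\end{align}
This corresponds to covering the nodes by parallel hyperplanes. The inequality can be strict. For $\Lambda=\Z^2$ and the triangle with vertices $(\frac12,0)$, $(0,\frac12)$, $(-\frac12,-\frac12)$, the width is $1$, whereas $\kappa\le1$ forces $v\le\sqrt3/2$. See \cite{AI} for general comparisons of the two quantities.

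We consider two shapes: the cube $\Omega$ and the ball $B_0$ of radius $1/2$ about the origin. A ball is the shape of a Coulomb cloud in an isotropic quadratic field. Let $A_2$ be a triangular lattice with minimal distance $1$, and let $\vartheta\in[0,\pi/12]$ be the least angle between one of its shortest vectors and a coordinate axis. Let $\Lambda_{\rm bc}=\Z^d\cup(\Z^d+x_\ast)$ be the body-centred cubic lattice. We normalize $E_8$ by $\det E_8=1$.

\begin{thm}
\label{thm:values}
The following values hold.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ccccl}
\hline
$d$ & $\Lambda$ & $B$ & $v$ & \multicolumn{1}{c}{$\kappa$}\\
\hline
$2$ & $A_2$ & $B_0$ & $2/\sqrt3$ & $4/(\sqrt3\pi)=0.735\ldots$\\
$2$ & $A_2$ & $\Omega$ & $2\sqrt{(1+\sin2\vartheta)/3}$ & $(1+\sin2\vartheta)/\sqrt3\le\sqrt3/2$\\
$3$ & $\Lambda_{\rm bc}$ & $B_0$ & $\sqrt2$ & $\sqrt2/\pi=0.450\ldots$\\
any & $\Lambda_{\rm bc}$ & $\Omega$ & $2$ & $2^{d-1}/d!$ \ ($=2/3$ for $d=3$)\\
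$8$ & $E_8$ & $B_0$ & $\sqrt2$ & $256/(105\pi^4)=0.025\ldots$\\
\hline
\end{tabular}
\end{center}
Moreover, every lattice satisfies $\kappa(B_0,\Lambda)<1$ if $d\ge2$, and $\kappa(\Omega,\Lambda)<1$ if $d\ge3$.
\end{thm}

\begin{proof}
The widths of $B_0$ and $\Omega$ in the direction $u$ are $\|u\|$ and $\|u\|_1$. The shortest vectors of $A_2^\ast$ have length $2/\sqrt3$ and are perpendicular to those of $A_2$; its other nonzero vectors have length at least $2$. The lattice $\Lambda_{\rm bc}^\ast$ consists of the integer vectors with even coordinate sum, and $E_8^\ast=E_8$ has minimal length $\sqrt2$. Hence each entry of the column $v$ is the lattice width. It remains to show that no other curve gives a smaller quotient in \eqref{eq:curves}.

If $b\in\Lambda$ is not orthogonal to all $u_i$, then $\chi^b-1$ is a nonconstant function on $\Gamma$ that vanishes at the identity. On the smooth model it has at least $\mult\Gamma$ zeros, counted with multiplicity. Counting its poles, we obtain
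\begin{align}
\mult\Gamma\le\frac12\sum_i|b\cdot u_i|.
\label{eq:zeros}
\end{align}
The vectors $b=(\pm\frac12,\dots,\pm\frac12)\in\Lambda_{\rm bc}$ span $\R^d$ and satisfy $|b\cdot u|\le h_\Omega(u)$. So \eqref{eq:zeros} gives $v(\Omega,\Lambda_{\rm bc})\ge2$, which settles the fourth row.

For the other rows, we may assume that the $u_i$ span a space of dimension at least $2$. Choose one vector $b$ from each pair of opposite shortest vectors of $\Lambda$. Then $\sum_b(b\cdot u)^2=\theta\|u\|^2$ for all $u$, and at least $k$ of the chosen vectors lie outside any given subspace of codimension $2$, where
\[
(\theta,k)=(3/2,\,3)\ \text{for }A_2,\qquad(1,\,3)\ \text{for }\Lambda_{\rm bc}\subset\R^3,\qquad(30,\,84)\ \text{for }E_8.
\]
For $E_8$, we used that there are $120$ pairs of roots and that a simply laced root system of rank at most $6$ has at most $36$ pairs. We sum \eqref{eq:zeros} over $k$ admissible vectors and apply the Cauchy--Schwarz inequality. Since $B\supset B_0$, this gives
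\[
\sum_ih_B(u_i)\ge\frac12\sum_i\|u_i\|\ge\sqrt{k/\theta}\,\mult\Gamma\ge\sqrt2\,\mult\Gamma.
\]
The width is at most $\sqrt2$ in these four rows, so $v$ equals the width. The column $\kappa$ follows from \eqref{eq:kappa}.

Finally, let $B=-B$, and let $B^\circ=\{h_B\le1\}$. The translates of $\frac14\wid(B,\Lambda)B^\circ$ by $\Lambda^\ast$ form a packing, of density $\delta\le1$ say. By \eqref{eq:width},
\[
\kappa(B,\Lambda)\le\frac{4^d\,\delta}{d!\,\vol B\,\vol B^\circ}.
\]
For the cube, the right side equals $\delta$. If $d\ge3$, then $\delta<1$: by Minkowski's theorem a convex lattice tile has centrally symmetric facets, and the facets of $\Omega^\circ$ are simplices. For the ball, $\vol B\,\vol B^\circ$ is strictly larger than for the cube, by the Blaschke--Santal\'o inequality and its equality case.
\end{proof}

\begin{rem}
Packings of cross-polytopes enter the theory of trigonometric lattice rules in a similar way \cite{CL}. Note also that $\kappa(\Omega,\Lambda_{\rm bc})=1$ for $d=2$. Thus, in the square, the square lattice turned by $\pi/4$ has a better exponent than the triangular lattice in any orientation.
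\end{rem}

%--------------------
\section{Random nodes and equilibria of the discrete energies}
\label{sec:random}

\subsection{Independent nodes and small perturbations}

Fix $c_0>0$ and $A\ge1$. Let $\xi_1,\dots,\xi_N$ be independent and uniformly distributed on $\Omega$. We consider the points $y_i=z_i+\varepsilon\xi_i\in Q$ in two models:
\begin{itemize}
\item[\textbf{R}] $z_1=\dots=z_N=0$ and $\varepsilon=1$;
\item[\textbf{S}] the $z_i\in\Omega$ are deterministic, $\|z_i-z_j\|\ge c_0N^{-1/d}$ for $i\ne j$, and $N^{-A}\le\varepsilon\le1$.
\end{itemize}
We write $O_{\mathbf P}(s_N)$ for random variables whose quotients by $s_N$ are bounded in probability.

\begin{lem}
\label{lem:anti}
Let $D\le N$ and $n\ge1$. Let $F\ne0$ be a real polynomial in $D$ points of $\R^d$ that is antisymmetric in the points and has degree at most $n$ in each of them. Let $H$ be the largest modulus of its coefficients. In both models,
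\[
\mathbf E\,\bigl|\log|F(y_1,\dots,y_D)|-\log H\bigr|\le CnN,
\]
where $C$ depends only on $d$, $c_0$ and $A$.
\end{lem}

\begin{thm}
\label{thm:random}
Let $0<r=r_N\le1$ be arbitrary, and let $\X_N=\{ry_1,\dots,ry_N\}$. In both models, $\eff(\X_N)\to1$ in probability.
\end{thm}

\begin{proof}
Fix $0<\eta<1/2$. Both values of $n$ used below are asymptotic to $(d!\,N)^{1/d}$.

\emph{Upper bound.} Let $n$ be the largest integer with $D_n\le N$, and let $\Y=\{y_1,\dots,y_{D_n}\}$. The Vandermonde determinant has $H=1$, so Lemma~\ref{lem:anti} gives $\log V(\Y)=O_{\mathbf P}(n^{d+1})$. By Theorem~\ref{thm:det},
\[
\log e(\X_N)\le-\frac{1-\eta}2\,n\log n+O_{\mathbf P}(n).
\]

\emph{Lower bound.} Let $n$ be the least even integer with $D_{n-1}\ge N$, and let $m=\lfloor\eta n\rfloor$. Take $N$ monomials of the lowest possible degrees, and let $\sigma$ be the sum of these degrees. Append the $D_m$ monomials $(x^{(1)})^nx^\beta$ with $|\beta|\le m$, which are different from the first $N$. We define two matrices whose columns are indexed by these $N+D_m$ monomials $\psi$:
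\[
\mathsf E=\bigl(\psi(ry_i)\bigr)_{i\le N,\ \psi},\qquad
\mathsf J=\Bigl(\int_\Omega x^\beta\psi\,g\dx\Bigr)_{|\beta|\le m,\ \psi}.
\]
Let $F(y_1,\dots,y_N)$ be the determinant of the square matrix obtained by placing $\mathsf E$ above $\mathsf J$.

By the Laplace expansion, one coefficient of $F$ is $\pm r^\sigma\det\mathsf J_0$, where $\mathsf J_0$ consists of the last $D_m$ columns of $\mathsf J$. The matrix $\mathsf J_0$ represents the quadratic form $p\mapsto\int_\Omega((x^{(1)})^{n/2}p)^2g\dx$ on $\Pi_m$. By \eqref{eq:norms}, its eigenvalues are at least $C^{-n}$. Hence Lemma~\ref{lem:anti} gives
\begin{align}
|F(y_1,\dots,y_N)|\ge r^\sigma\exp(-O_{\mathbf P}(nN)).
\label{eq:Flow}
\end{align}
Almost surely $F\neq0$, so that $\ker\mathsf E$ has dimension $D_m$. An orthonormal basis adapted to this kernel shows that
\[
|F|\le\det(\mathsf E\mathsf E^T)^{1/2}\,\bigl\|\mathsf J|_{\ker\mathsf E}\bigr\|^{D_m}.
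\]
Every maximal minor of $\mathsf E$ has modulus at most $N!\,r^\sigma$. By the Cauchy--Binet formula, the first factor is therefore at most $2^{N+D_m}N!\,r^\sigma$. The elements of $\ker\mathsf E$ are polynomials of degree at most $n+m$ that vanish on $\X_N$. Thus \eqref{eq:fool} gives
\[
\bigl\|\mathsf J|_{\ker\mathsf E}\bigr\|\le C^n\sqrt{(n+2m)!}\;e(\X_N).
\]
We compare these bounds with \eqref{eq:Flow}. The factor $r^\sigma$ cancels, and $N/D_m$ is bounded, so
\[
\log e(\X_N)\ge-\frac{1+2\eta}2\,n\log n-O_{\mathbf P}(n).
\]
Since $\eta$ is arbitrary, the two bounds prove the theorem.
\end{proof}

\subsection{Stable equilibria}
\label{sec:equi}

Let $d\in\{2,3\}$ and $P,M>0$. Put $U_2(s)=-\log s$, $U_3(s)=1/s$, $c_2=4$ and $c_3=2\sqrt\pi$. After centring the cube, the objective function of \cite{Tan}, where $a=1$, is
\begin{align}
\mathcal E_N=\frac{c_d}{N^2}\sum_{i\ne j}U_d(\|x_i-x_j\|)-\frac2N\sum_iJ(x_i)+\frac1{N^P}\sum_i\Theta(x_i),
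\label{eq:energy}
\end{align}
with\footnote{In \cite{Tan}, the lower barrier for $[0,1]$ is printed with $x^{(\ell)}-M$. We read it as $x^{(\ell)}+M$, in accordance with the description of $M$ as a margin.}
\[
J(x)=\int_\Omega K(x,y)\,\mathrm dy,\qquad
\Theta(x)=\sum_{l=1}^d\Bigl(U_d\bigl(\tfrac12+M+x^{(l)}\bigr)+U_d\bigl(\tfrac12+M-x^{(l)}\bigr)\Bigr).
\]
The descent in \cite{Tan} stops when the gradient of $\mathcal E_N$ is small. We call a set of $N$ distinct points of $\Omega$ a \emph{stable equilibrium} if the gradient of $\mathcal E_N$ vanishes there and the Hessian is positive semidefinite. Every local minimizer with no node on $\partial\Omega$ is one. The following lemma rests on the trace argument of Earnshaw's theorem.

\begin{lem}
\label{lem:sep}
There is $c_0>0$ such that, for large $N$, every stable equilibrium has the form $\{rz_1,\dots,rz_N\}$ with $N^{-1/d}\le r\le1$, $z_i\in\Omega$ and $\|z_i-z_j\|\ge c_0N^{-1/d}$ for $i\ne j$. If $P<1$, then stable equilibria exist for all large $N$, and one can take $r=CN^{-(1-P)/d}$.
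\end{lem}

For $P<1$, the nodes thus contract to the centre of the cube. This does not affect the exponent in the next theorem.

\begin{thm}
\label{thm:equi}
Let $\X_N=\{x_1,\dots,x_N\}$ be stable equilibria of \eqref{eq:energy}, with $N\to\infty$. For every $A\ge1$,
\[
\eff\bigl(\{x_1+N^{-A}\xi_1,\dots,x_N+N^{-A}\xi_N\}\bigr)\to1\qquad\text{in probability}.
\]
Without the perturbation, we have $\liminf\eff(\X_N)>0$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:sep}, the perturbed nodes belong to model \textbf{S} with $\varepsilon=N^{-A}/r$. So the first assertion follows from Theorem~\ref{thm:random}.

For the second, we follow the idea of Yomdin's discrete Remez inequality \cite{Yom}. We use two known results. The inequality of Brudnyi and Ganzburg \cite{BrG} states that
\begin{align}
\max_Q|p|\le\Bigl(\frac{4d\,\vol Q}{\vol U}\Bigr)^n\sup_U|p|\qquad(p\in\Pi_n)
\label{eq:remez}
\end{align}
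for every $U\subset Q$ of positive measure. Wongkew's theorem \cite{Won} implies that, for $s\le1/n$, the $s$-neighbourhood of the zeros in $Q$ of a nonzero element of $\Pi_n$ has volume at most $Cns$.

Put $h=\min(c_0/3,1/2)N^{-1/d}$ and $n=\lfloor\theta N^{1/d}\rfloor$, with a small constant $\theta>0$. The balls of radius $h$ about the $z_i$ are disjoint subsets of $Q$, and their total volume is a positive constant. Let $p\in\Pi_n$ satisfy $|p(z_i)|\le1$ for all $i$. By Wongkew's theorem, the balls that contain a zero of $p^2-4$ have total volume at most $C\theta$. If $\theta$ is small, then $|p|<2$ on at least half of the balls, and \eqref{eq:remez} and \eqref{eq:norms} give $\cn p\le C^n$. By homogeneity, Lemma~\ref{lem:taylor} applies with $T=C^n$. Hence $e(\X_N)\le C^n/\sqrt{n!}$, and $\liminf\eff(\X_N)\ge\theta^d/d!$.
\end{proof}

\begin{rem}
The crystals $\LL_t$ also satisfy the hypothesis of model \textbf{S}. A perturbation of size $N^{-A}$ changes their energy \eqref{eq:energy} by $O(N^{1-A})$, yet it raises their limiting efficiency from $\kappa$ to $1$. Therefore the value of the energy, known up to any fixed negative power of $N$, does not determine the leading term of $\log e(\X)$.
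\end{rem}

%--------------------
\section{Concluding remarks}
\label{sec:concl}

We have identified the error exponent of Gaussian kernel quadrature on a crystal with a Seshadri constant. No crystal has a better exponent than random nodes, and the Coulomb crystals of Theorem~\ref{thm:values} have a strictly worse one. Slightly perturbed stable equilibria of \eqref{eq:energy} have the same exponent as random nodes.

Several questions remain. For unperturbed equilibria, we have proved only that the efficiency stays positive. They need not be exact crystals, so Theorem~\ref{thm:crystal} does not apply to them. We have not treated constrained minimizers with nodes pressed against $\partial\Omega$, nor the convergence of the descent itself. Finally, our results concern the term of order $N^{1/d}\log N$ in $\log e(\X)$. Terms of order $N^{1/d}$ are of comparable size for moderate $N$, so there is no conflict with the good performance observed in \cite{Tan}. It would be useful to know how those terms depend on the external field.

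%--------------------
\begin{thebibliography}{99}
\small
\bibitem{AI} F. Ambro and A. Ito, Successive minima of line bundles, Adv. Math. 365 (2020).
\bibitem{BU} S. Barthelm\'e and K. Usevich, Spectral properties of kernel matrices in the flat limit, SIAM J. Matrix Anal. Appl. 42 (2021).
\bibitem{BTY} C. A. Berenstein, B. A. Taylor and A. Yger, On some explicit deconvolution formulas, J. Optics 14 (1983).
\bibitem{BG} E. Bombieri and W. Gubler, Heights in Diophantine Geometry, Cambridge University Press, 2006.
\bibitem{BrG} Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, Math. USSR Izv. 7 (1973).
\bibitem{CKMRV} H. Cohn, A. Kumar, S. D. Miller, D. Radchenko and M. Viazovska, Universal optimality of the $E_8$ and Leech lattices and interpolation formulas, Ann. of Math. 196 (2022).
\bibitem{CL} R. Cools and J. N. Lyness, Three- and four-dimensional $K$-optimal lattice rules of moderate trigonometric degree, Math. Comp. 70 (2001).
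\bibitem{Dem} J.-P. Demailly, Singular Hermitian metrics on positive line bundles, in Lecture Notes in Math. 1507, Springer, 1992.
\bibitem{Gun} F. Gundlach, Polynomials vanishing at lattice points in a convex set, arXiv:2107.05353.
\bibitem{Ito} A. Ito, Okounkov bodies and Seshadri constants, Adv. Math. 241 (2013).
\bibitem{KOG} T. Karvonen, C. J. Oates and M. Girolami, Integration in reproducing kernel Hilbert spaces of Gaussian kernels, Math. Comp. 90 (2021).
\bibitem{KarSar} T. Karvonen and S. S\"arkk\"a, Worst-case optimal approximation with increasingly flat Gaussian kernels, Adv. Comput. Math. 46 (2020).
\bibitem{KST} T. Karvonen, S. S\"arkk\"a and K. Tanaka, Kernel-based interpolation at approximate Fekete points, Numer. Algorithms 87 (2021).
\bibitem{KS} T. Karvonen and Y. Suzuki, Approximation in Hilbert spaces of the Gaussian and related analytic kernels, arXiv:2209.12473.
\bibitem{Laz} R. Lazarsfeld, Positivity in Algebraic Geometry I, Springer, 2004.
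\bibitem{Lew} M. Lewin, Coulomb and Riesz gases: the known and the unknown, J. Math. Phys. 63 (2022).
\bibitem{LW} F. Luef and X. Wang, Gaussian Gabor frames, Seshadri constants and generalized Buser--Sarnak invariants, arXiv:2107.04988.
\bibitem{PS} M. Petrache and S. Serfaty, Crystallization for Coulomb and Riesz interactions as a consequence of the Cohn--Kumar conjecture, Proc. Amer. Math. Soc. 148 (2020).
\bibitem{RZ} C. Rieger and B. Zwicknagl, Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning, Adv. Comput. Math. 32 (2010).
\bibitem{Sch} R. Schaback, Multivariate interpolation by polynomials and radial basis functions, Constr. Approx. 21 (2005).
\bibitem{SHS} I. Steinwart, D. Hush and C. Scovel, An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels, IEEE Trans. Inform. Theory 52 (2006).
\bibitem{Tan} K. Tanaka, Kernel quadrature by applying a point-wise gradient descent method to discrete energies, arXiv:2102.10887.
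\bibitem{Wen} H. Wendland, Scattered Data Approximation, Cambridge University Press, 2005.
\bibitem{Won} R. Wongkew, Volumes of tubular neighbourhoods of real algebraic varieties, Pacific J. Math. 159 (1993).
\bibitem{Yar} D. Yarotsky, Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes, J. Approx. Theory 166 (2013).
\bibitem{Yom} Y. Yomdin, Remez-type inequality for discrete sets, Israel J. Math. 186 (2011).
\end{thebibliography}

%--------------------
\appendix
\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Let $f=g\sum_\alpha f_\alpha x^\alpha$ have norm at most $1$ and vanish on $\X$. From \eqref{eq:onb} and $|\alpha|!\le d^{|\alpha|}\alpha!$, we get $|f_\alpha|\le C^{|\alpha|}/\sqrt{|\alpha|!}$. Write $f/g=p+R$, where $p\in\Pi_k$ is the Taylor polynomial at the origin. Since $j!\ge k!\,(j-k)!$, we have
\[
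\max_{sQ}|R|\le\sum_{j>k}\frac{(Cs)^j}{\sqrt{j!}}\le\frac{C^ks^k}{\sqrt{k!}}\qquad(0<s\le1).
\]
On $r\Y$, we have $p=-R$. Applying the hypothesis to $p(r\,\cdot)$, we obtain
\[
\cn p\le r^{-k}\cn{p(r\,\cdot)}\le r^{-k}\,T\max_{rQ}|R|\le C^kT/\sqrt{k!}.
\]
Hence $|f|\le|p|+|R|\le C^kT/\sqrt{k!}$ on $\Omega$, and we apply \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
The matrix $\mathsf V=(y^\alpha)$ maps the coefficients of a polynomial in $\Pi_n$ to its values on $\Y$. Its entries have modulus at most $1$, so its singular values are at most $D_n$. Let $0\ne p\in\Pi_{n-m}$, and put $\delta=\max_{\Y}|p|/\cn p$. For $q\in\Pi_m$, inequalities \eqref{eq:norms} and \eqref{eq:gelfond} give
\[
\|\mathsf V(pq)\|\le C^n\delta\,\cn p\cn q\le C^n\delta\,\cn{pq}.
\]
The space $p\,\Pi_m$ has dimension $D_m$. By the min-max principle, at least $D_m$ singular values are at most $C^n\delta$. Therefore $V(\Y)\le(C^n\delta)^{D_m}D_n^{D_n}$, which is the assertion.
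\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sesh}]
We use the following result \cite[Proposition 5.1.5 and Theorem 5.1.17]{Laz}. Let $L$ be an ample line bundle on an irreducible complex projective variety, and let $x$ be a smooth point. Let $s_k$ be the largest integer such that the sections of $L^{\otimes k}$ generate all $s_k$-jets at $x$. Then
\[
\lim_{k\to\infty}\frac{s_k}k=\inf_\Gamma\frac{L\cdot\Gamma}{\mult_x\Gamma},
\]
where $\Gamma$ runs over the irreducible curves through $x$.

The statement of the lemma is invariant under dilation of $B$, so we may drop the condition $B\subset\Omega$. Suppose first that $B$ is a polytope with vertices in $\Lambda$. Take its toric variety with the associated ample bundle $L$, and let $x$ be the identity of the torus. The sections of $L^{\otimes k}$ are spanned by the $\chi^b$ with $b\in kB\cap\Lambda$. In logarithmic coordinates $\zeta$, we have $\chi^b=\mathrm e^{b\cdot\zeta}$. The linear functionals on $s$-jets are $q(\partial_\zeta)|_{\zeta=0}$ with $\deg q\le s$, and such a functional sends $\chi^b$ to $q(b)$. Hence $s_k=\nu(kB\cap\Lambda)-1=\nu(\LL_k)-1$.

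The sections $\chi^b$ with $b\in B\cap\Lambda$ generate $L$. So the degree of $L$ on the smooth model of $\Gamma$ is the sum, over its points, of $\max_b(-\operatorname{ord}\chi^b)$. This sum is $\sum_ih_B(u_i)$. Since $\nu(tB\cap\Lambda)$ is nondecreasing in $t$, the limit along the integers is also the limit along the reals. This proves \eqref{eq:curves} for lattice polytopes, and by dilation for polytopes with vertices in $\mathbf Q\Lambda$.

For general $B$ and $\eta>0$, choose such a polytope $B'$ with $B'\subset B\subset(1+\eta)B'$. The upper and lower limits of $\nu(\LL_t)/t$ and the right side of \eqref{eq:curves} are monotone and homogeneous of degree one in $B$. Letting $\eta\to0$ shows that they coincide. Finally, $\LL_t$ contains a linear image of a product grid with at least $ct$ points on each side, so $v\ge c>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hermite}]
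Put $\ell=\lfloor\rho t\rfloor$ and $\omega(s)=\prod_{j=0}^\ell(s-j/t)$. First let $R$ be a polynomial in one variable of degree less than $k(\ell+1)$, and let $T_j$ be its Taylor polynomial of degree $k-1$ at $j/t$. The rational function $R/\omega^k$ is the sum of its principal parts. Hence, for complex $s$ with $|s|=3$,
\[
R(s)=\omega(s)^k\sum_{j=0}^\ell\frac1{2\pi\mathrm i}\oint_{|z-j/t|=1/(2t)}\frac{T_j(z)}{\omega(z)^k\,(s-z)}\,\mathrm dz.
\]
Here $|s-z|\ge1$ and $|\omega(s)|\le4^{\ell+1}$. On the $j$-th circle, we have $|z-i/t|\ge|i-j|/(2t)$ for $i\ne j$, and so
\[
|\omega(z)|\ge\frac1{2t}\cdot\frac{j!}{(2t)^j}\cdot\frac{(\ell-j)!}{(2t)^{\ell-j}}\ge\frac{\mathrm e^{-4t}}{2t}.
\]
By Cauchy's estimate, the matrix that maps the data $R^{(i)}(j/t)$, with $i<k$ and $j\le\ell$, to the coefficients of $R$ has entries of modulus at most $C^t$.

In $d$ variables, $R\circ G$ has degree less than $k(\ell+1)$ in each variable. Its coefficients are obtained from its mixed derivatives on $t^{-1}\{0,\dots,\ell\}^d$ by the $d$-th tensor power of this matrix. These derivatives are fixed linear combinations of the $\partial^\gamma R(\tau)$ with $|\gamma|\le dk$, at the corresponding points $\tau\in Z_t$. It remains to use \eqref{eq:affine}.
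\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delta}]
Since $g$ and $\Omega$ are products, it suffices to treat one variable and take tensor products. The derivative of $(x+\frac12)g\mathbf 1_\Omega$ equals $-g(\frac12)\delta_{1/2}$ modulo $\MM_0$. Thus $\delta_{1/2}\in\partial\MM_0+\MM_0$. Next, let $j\ge1$, and let $p$ be a polynomial. Modulo $\MM_j$, we have
\[
\partial\Bigl(-\frac{2x}{j}\,p\,g\,\bigl(\tfrac14-x^2\bigr)^j\mathbf 1_\Omega\Bigr)
\equiv4x^2\,p\,g\,\bigl(\tfrac14-x^2\bigr)^{j-1}\mathbf 1_\Omega
\equiv p\,g\,\bigl(\tfrac14-x^2\bigr)^{j-1}\mathbf 1_\Omega.
\]
Thus $\MM_{j-1}\subset\partial\MM_j+\MM_j$. By induction, $\delta_{1/2}\in\sum_{i=0}^{m+1}\partial^i\MM_m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
The polynomial $F$ has at most $D_n^D\le C^{nN}$ terms, so $|F|\le C^{nN}H$ on $Q^D$. It therefore suffices to prove $\mathbf E\log|F(y)|\ge\log H-CnN$. Put $z=(z_1,\dots,z_D)$ and
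\[
\Phi(s)=\log\max\bigl\{|F(z+\zeta)| : \zeta\in\mathbf C^{dD},\ \|\zeta\|_\infty\le s\bigr\}.
\]

If $\xi$ is uniform on $[-\frac12,\frac12]$, then $\mathbf E\log|\xi-w|\ge\log(1+|w|)-C$ for all $w\in\mathbf C$. By factorization, $\mathbf E\log|p(\xi)|\ge\log|p(\zeta)|-Cn$ for every complex polynomial $p$ in one variable of degree at most $n$ and every $|\zeta|\le1$. Applying this to the $dD$ coordinates in turn, we get
\begin{align}
\mathbf E\log|F(y)|\ge\Phi(\varepsilon)-CnN.
\label{eq:mahler}
\end{align}
In model \textbf{R}, Cauchy's estimate gives $\Phi(1)\ge\log H$, which finishes that case. It also shows that $|F|\ge C^{-nN}H$ at some point of $Q^D$.

In model \textbf{S}, put $h=\min(c_0/(3\sqrt d),1/2)\,N^{-1/d}$. The cubes $z_i+[-h,h]^d$ with $i\le D$ are disjoint subsets of $Q$. We start from the point of $Q^D$ just found and move its $D$ components one at a time. At step $j$, let $U$ be the union of the $D-j+1$ cubes not yet used. We move the $j$-th component to a point of $U$ where $|F|$ is largest, and mark the cube containing it as used. By \eqref{eq:remez}, this divides $|F|$ by at most $(CN/(D-j+1))^n$. The product of these factors is
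\[
\bigl((CN)^D/D!\bigr)^n\le\mathrm e^{CnN}.
\]
At the end, each cube contains exactly one component. By antisymmetry, we may reorder the components, so $\Phi(h)\ge\log H-CnN$.

If $\varepsilon\ge h$, then $\Phi(\varepsilon)\ge\Phi(h)$. If $\varepsilon<h$, Hadamard's three circles theorem gives
\[
\Phi(h)\le\theta\,\Phi(\varepsilon)+(1-\theta)\,\Phi(1),\qquad\theta=\frac{\log h}{\log\varepsilon}\ge\frac1{dA}.
\]
Since $\Phi(1)\le\log H+CnN$, we obtain $\Phi(\varepsilon)\ge\log H-CnN$ in both cases. We insert this into \eqref{eq:mahler}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
We have
\[
\frac{N^2}{2c_d}\,\mathcal E_N=\sum_{i<j}U_d(\|x_i-x_j\|)+\sum_iW(x_i),\qquad
W=\frac{N^{2-P}\Theta-2NJ}{2c_d}.
\]
Put $\lambda=N^{2-\min(P,1)}$, so that $\Delta W\le C\lambda$ on $\Omega$. Let $\mathsf H_{ij}$ be the $d\times d$ blocks of the Hessian of this function at a stable equilibrium. Since $U_d(\|x\|)$ is harmonic for $x\ne0$, the trace of $\mathsf H_{ii}$ is $\Delta W(x_i)$. Positive semidefiniteness gives
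\[
\|\mathsf H_{ij}\|\le\bigl(\|\mathsf H_{ii}\|\,\|\mathsf H_{jj}\|\bigr)^{1/2}\le C\lambda.
\]
For $i\ne j$, direct differentiation gives $\|\mathsf H_{ij}\|=(d-1)\|x_i-x_j\|^{-d}$. Hence $\|x_i-x_j\|\ge c\lambda^{-1/d}$. For $P\ge1$, this is the assertion with $r=1$.

Let $P<1$, and let $N$ be large. Then $\nabla^2W\ge c\lambda I$ on $\Omega$, and $\nabla W(0)=0$ by symmetry. By the separation just proved, the $j$-th nearest neighbour of $x_i$ is at distance at least $c(j/\lambda)^{1/d}$. Since the gradient vanishes,
\[
c\lambda\|x_i\|\le\|\nabla W(x_i)\|\le\sum_{j\ne i}\|x_i-x_j\|^{1-d}
\le C\sum_{j=1}^N(j/\lambda)^{(1-d)/d}\le C\lambda\,(N/\lambda)^{1/d}.
\]
So we can take $r=C(N/\lambda)^{1/d}=CN^{-(1-P)/d}$ with a large constant $C$.

To prove existence, continue each one-variable summand of $\Theta$ outside $[-\frac12,\frac12]$ as a $C^2$ function with constant second derivative. The Hessian of $J$ is bounded on $\R^d$, so the modified $W$ satisfies $c\lambda I\le\nabla^2W\le C\lambda I$ everywhere. The modified energy tends to $+\infty$ at collisions and at infinity, and hence has a minimizer in $(\R^d)^N$. The estimates above apply to this minimizer and place it in the interior of $\Omega^N$ for large $N$. There the two energies agree, so it is a stable equilibrium of \eqref{eq:energy}.
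\end{proof}

\end{document}
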